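\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\dto}{\overset{\mathrm{d}}{\longrightarrow}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
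\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bPi}{\bm{\Pi}}

\title{Eigenvalue fluctuations of stochastic blockmodel graphs\\ with many blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the joint limit law of individual outlying eigenvalues of a planted
partition graph with $n$ vertices, $K \gg n^{1/3}$ equally likely blocks and
edge probabilities $p>q$. For $n^{1/3} \ll K \ll n^{1/2}$, the centered
difference between a typical outlier and the matching eigenvalue of the edge
probability matrix is not asymptotically normal. It converges to a normal
variable of variance $q(1-q)\log 4$ plus an independent uniform variable on an
interval of length $p-q$, and its randomness comes from the block sizes alone.
For $K$ of order $n^{1/2}$ we obtain a multivariate normal limit, valid up to the
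Kesten--Stigum threshold.
\end{abstract}

\section{Introduction}
\citet{fk} proved that the largest eigenvalue of an Erd\H{o}s--R\'enyi graph
with edge probability $p$ is asymptotically normal with variance $2p(1-p)$. The
reason is that this eigenvalue is far from all others, so that it is essentially
a linear function of the edges. \citet{tang} extended the result to graphs whose
edge probability matrix has fixed rank; see also \citet{act}. We are concerned
with the following case of the stochastic blockmodel \citep{holland}.

\begin{definition}
\label{def:pp}
Fix $0<q<p<1$. We write $(\bm{\tau},\bA)\sim \mathrm{PP}(n,K,p,q)$, and call
$\bA$ a planted partition graph, if $\tau_1,\dots,\tau_n$ are i.i.d.\ uniform on
$\{1,\dots,K\}$ and, given $\bm{\tau}$, the matrix $\bA=(a_{jl})$ is symmetric
with independent entries $a_{jl}\sim\mathrm{Bernoulli}(p_{jl})$, $j\le l$. Here
$p_{jl}=p$ if $\tau_j=\tau_l$ and $p_{jl}=q$ otherwise. The eigenvalues of $\bA$
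and of $\bP=(p_{jl})$, in decreasing order, are $\hat\lambda_i$ and $\lambda_i$.
The size of block $k$ is $n_k$.
\end{definition}

The population kernel of this model has an eigenvalue of multiplicity $K-1$. For
deformed Wigner matrices, a multiple spike produces outliers that repel one
another and are not normal \citep{ky}. Nevertheless, Theorem~3 of \citet{tang}
gives the following.

\begin{theorem}[\citealp{tang}]
\label{thm:tang}
Let $(\bm{\tau},\bA)\sim \mathrm{PP}(n,K,p,q)$ with $K$ fixed, and let
$2\le i\le K$. Let $\bm{u}_i$ be a unit eigenvector of $\bP$ for $\lambda_i$ and put
$\sigma_i^2=\mathrm{Var}[\bm{u}_i^\top\bA\bm{u}_i\mid\bm{\tau}]$. Then, as $n\to\infty$,
\[
\frac{1}{\sigma_i}\Bigl(\hat\lambda_i-\lambda_i-\frac{p(1-p)+(K-1)q(1-q)}{p-q}\Bigr)
\dto \mathcal{N}(0,1).
\]
\end{theorem}

Normality survives because the random block sizes split the multiple eigenvalue
by much more than the edges can move it. This mechanism cannot work when the
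multiplicity is large. Most of $\lambda_2,\dots,\lambda_K$ lie in a window whose
width is of order $\sqrt{n/K}$, so their mean spacing is of order $\sqrt{n/K^3}$.
When $K\gg n^{1/3}$ the spacing is smaller than the fluctuations in
Theorem~\ref{thm:tang}, although the outliers remain outside the bulk until $K$ is
of order $n^{1/2}$. What is the law of $\hat\lambda_i-\lambda_i$ in this range?

The limit theorems for graph eigenvalues that we know of do not apply.
\citet{cch}, \citet{ffhl} and \citet{bch} treat signals of fixed rank,
\citet{fflyy} let the rank diverge slowly, and \citet{ch} and \citet{aalipur}
treat isolated eigenvalues of a fixed graphon. For perturbations of large rank,
\citet{huang} locates the outliers to first order. The closest results concern
Dyson Brownian motion. For Gaussian noise of constant variance, \citet{ly} and
\citet{hl} show that the eigenvalues stay near the quantiles of a free
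convolution. Our Theorem~\ref{thm:cond} is a statement of this type for the
outliers of a graph, in a form that requires no logarithmic margin in $K$. For
complex Gaussian noise and i.i.d.\ initial points, \citet{dj} prove central limit
theorems for smooth mesoscopic linear statistics, and show that the noise smooths
the initial randomness by a Cauchy kernel. The same smoothing is responsible for
the constant $\log 4$ below.

This paper answers the question throughout the range $n^{1/3}\ll K\ll n^{1/2}$,
for indices $i$ with $i/K$ bounded away from $0$ and $1$. The difference
$\hat\lambda_i-\lambda_i$ still has fluctuations of order one, but their law is
the convolution of a normal and a uniform law, and they no longer depend on the
edges. We also find the joint law of these outliers when $K$ is of order $n^{1/2}$.

\section{Main results}
From now on $p$ and $q$ are fixed and $K$ depends on $n$. We write
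\[
\delta=p-q,\qquad m=\frac nK,\qquad \sigma=\delta\sqrt m,\qquad
s=\frac{p(1-p)+(K-1)q(1-q)}{K},\qquad
\theta=\frac{ns}{(\delta m)^2}=\frac{Ks}{\sigma^2}.
\]
Thus $s$ is the average variance of an edge, $1/\theta$ is the signal-to-noise
ratio, and $\theta=1$ is the Kesten--Stigum threshold. Throughout, $Z$ is standard
normal with density $\phi$ and tail function $\bar\Phi$, and $U$ is uniform on
$[-\frac12,\frac12]$. We first define the quantiles used for centering.

\begin{definition}
\label{def:Q}
Let $\cG(w)=\E[(Z-w)^{-1}]$ and $h(r)=\frac12+\frac1\pi\arctan r$. For
$\theta,\alpha\in(0,1)$, let $w_\theta(\alpha)=a+\ii b$ be the solution with $b>0$ of
\begin{equation}
\label{eq:w}
\theta\Im\cG(w)=(1-\theta)b,\qquad
\E\Bigl[h\Bigl(\frac{Z-a}{b}\Bigr)\Bigr]+\frac b\pi\Re\cG(w)=\alpha .
\end{equation}
Let $Q_\theta(\alpha)$ be the real number $(1-\theta)w-\theta\cG(w)$ at
$w=w_\theta(\alpha)$, and let $Q_0(\alpha)=\bar\Phi^{-1}(\alpha)$.
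\end{definition}

\begin{remark}
This is the parametrization of \citet{biane} for the upper $\alpha$-quantile of the
free convolution of $\mathcal N(0,(1-\theta)^2)$ with the semicircle law of variance
$\theta(1-\theta)$. The properties we need can be checked directly. The first
equation in \eqref{eq:w} reads $\E|Z-w|^{-2}=(1-\theta)/\theta$, and it defines a
smooth function $b(a)\le\sqrt{\theta/(1-\theta)}$. On this curve
\begin{equation}
\label{eq:positive}
\Re\bigl(1-\theta-\theta\cG'(w)\bigr)=2\theta b^2\,\E|Z-w|^{-4}>0,
\end{equation}
so the real quantity $Q=(1-\theta)w-\theta\cG(w)$ satisfies $\dd Q/\dd a>0$. The left
side of the second equation has derivative $-\frac{b}{\pi\theta}\,\dd Q/\dd a$ along
the curve. It also equals $\Pr[Z>a+bX]$, where $X$ is independent of $Z$ with density
$\frac2\pi(1+r^2)^{-2}$, and so it decreases from $1$ to $0$. Hence $w_\theta(\alpha)$
exists, is unique and is continuous in $(\theta,\alpha)$, and
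$Q_\theta'(\alpha)=-\pi\theta/b$. Since $X$ has mean $0$ and variance $1$, we have
$\alpha=\bar\Phi(a)+O(b^2)$. Therefore, as $\theta\to0$ and locally uniformly in $\alpha$,
\begin{equation}
\label{eq:small}
a=Q_0(\alpha)+O(b^2),\qquad b\sim\pi\theta\,\phi(Q_0(\alpha)).
\end{equation}
\end{remark}

We can now state our main result.

\begin{theorem}
\label{thm:main}
Let $(\bm{\tau},\bA)\sim \mathrm{PP}(n,K,p,q)$ with $K^3/n\to\infty$ and $K^2/n\to0$.
Let $i_1,\dots,i_d$ be indices with $i_j/K\to\alpha_j$, where
$0<\alpha_1<\dots<\alpha_d<1$. Put
\[
\eta_i=\frac{Ks}{\delta}+\sigma\bigl(Q_\theta(i/K)-Q_0(i/K)\bigr).
\]
Then, as $n\to\infty$,
\[
\bigl(\hat\lambda_{i_j}-\lambda_{i_j}-\eta_{i_j}\bigr)_{j=1}^d\dto
\Bigl(\sqrt{q(1-q)\log4}\;Z_j+(p-q)\,U_j\Bigr)_{j=1}^d,
\]
where the $Z_j$ and $U_j$ are mutually independent copies of $Z$ and $U$.
\end{theorem}

By symmetry $Q_\theta(\frac12)=Q_0(\frac12)=0$. Moreover $Q_\theta'$ is bounded near
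$\frac12$ by \eqref{eq:small}, and $\sigma/K\to0$. For the median outlier the centering
is therefore the same as in Theorem~\ref{thm:tang}.

\begin{corollary}
\label{cor:median}
If $K^3/n\to\infty$, $K^2/n\to0$ and $i=\lceil K/2\rceil$, then
\[
\hat\lambda_i-\lambda_i-\frac{p(1-p)+(K-1)q(1-q)}{p-q}\dto
\sqrt{q(1-q)\log4}\;Z+(p-q)\,U
\]
with $Z$ and $U$ independent.
\end{corollary}

As an example take $p=0.5$ and $q=0.3$, the values in Figure~2 of \citet{tang}. For
every fixed $K$, the variance $\sigma_i^2$ in Theorem~\ref{thm:tang} lies asymptotically
between $2q(1-q)=0.42$ and $2p(1-p)=0.5$. The limit in Corollary~\ref{cor:median} is
instead a normal variable of variance about $0.291$ plus a uniform variable on
$[-0.1,0.1]$.

When the signal-to-noise ratio is bounded, no random centering is needed.

\begin{theorem}
\label{thm:ks}
Let $(\bm{\tau},\bA)\sim \mathrm{PP}(n,K,p,q)$ with $\theta\to\theta_0\in(0,1)$, and let
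$i_1,\dots,i_d$ be as in Theorem~\ref{thm:main}. Put
$\gamma_i=(1+\theta)\delta m+\sigma Q_\theta(i/K)$. Write
$w_j=a_j+\ii b_j=w_{\theta_0}(\alpha_j)$ and $\Theta_j=b_j^{-1}\arctan((Z-a_j)/b_j)$,
and define $\bm{\mu}$ and $\bm{\Gamma}$ by
\begin{align*}
\mu_j&=\theta_0\delta\Bigl(a_j^2-\frac{b_j^2}{3}-1+\frac{\Im\cG''(w_j)}{6b_j}\Bigr),\\
\Gamma_{jl}&=\theta_0\,q(1-q)\bigl(\mathrm{Cov}(\Theta_j,\Theta_l)
-\mathrm{Cov}(\Theta_j,Z)\,\mathrm{Cov}(\Theta_l,Z)\bigr).
\end{align*}
Then $(\hat\lambda_{i_j}-\gamma_{i_j})_{j=1}^d\dto\mathrm{MVN}(\bm{\mu},\bm{\Gamma})$ as
$n\to\infty$.
\end{theorem}

Both theorems rest on a formula for $\hat\lambda_i$ in terms of the block sizes. Let
$\bD=\bP-q\bm{1}\bm{1}^\top$. Its nonzero eigenvalues are $\delta n_1,\dots,\delta n_K$.
For $\omega=u+\ii v$ with $v>0$, define
\[
\zeta(\omega)=\omega-s\tr(\bD-\omega)^{-1},\qquad
x_i(\omega)=u+\frac{\pi s}{v}\Bigl(\tr h\Bigl(\frac{\bD-u}{v}\Bigr)-i\Bigr).
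\]

\begin{theorem}
\label{thm:cond}
Let $K\to\infty$ and $\limsup\theta<1$. Let the labels $\bm{\tau}$ be deterministic,
with $m/2\le n_k\le2m$ for all $k$ and $\sum_k(n_k-m)^2=O(n)$. Suppose that the
sequences $i$ and $\omega=u+\ii v$ satisfy
\[
\frac{u}{\delta m}\to1,\qquad v\to\infty,\qquad v=O(\sqrt K),\qquad
\zeta(\omega)=x_i(\omega)+O(1),\qquad \liminf|\zeta'(\omega)|>0.
\]
Then $\hat\lambda_i=x_i(\omega)+\op(1)$.
\end{theorem}

Theorem~\ref{thm:cond} explains how Theorem~\ref{thm:main} differs from
Theorem~\ref{thm:tang}. For fixed $K$ the limit is produced by the edges. In
Theorems~\ref{thm:main} and~\ref{thm:ks}, resampling all edges while keeping the labels
changes $\hat\lambda_i$ by $\op(1)$. The eigenvalue $\lambda_i$ is determined by a sharp
count of block sizes, and $\hat\lambda_i$ by a count smoothed with the Cauchy distribution
function $h$. The difference of the two counts gives the normal term, with
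\begin{equation}
\label{eq:log4}
\pi\int_{\mathbb R}\bigl(h(r)-1_{\{r>0\}}\bigr)^2\,\dd r
=\frac2\pi\int_0^{\pi/2}\frac{t^2}{\sin^2t}\,\dd t=\log4 .
\end{equation}
The uniform term records the position of $i$ among the many blocks of exactly the same
size. We do not treat growing $K=O(n^{1/3})$, or indices with $i/K\to0$ or $i/K\to1$.

\section{Proof of Theorems~\ref{thm:main}, \ref{thm:ks} and \ref{thm:cond}}
We first reduce the three theorems to seven estimates. The letters $c,C$ denote positive
constants that do not depend on $n$, and $\log$ is the principal branch.

In the setting of Theorem~\ref{thm:cond}, fix $\epsilon>0$ and let $z=x+\ii\epsilon$,
where $x=x_i(\omega)+O(1)$ is real and deterministic. Let $\bS$ have entries
$S_{jl}=p_{jl}(1-p_{jl})$. Let $\bW$ be a symmetric matrix, independent of $\bA$, with
independent entries $W_{jl}\sim\mathcal N(0,(1+1_{\{j=l\}})S_{jl})$ for $j\le l$. With
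$\Psi(\omega,z)=\tr\log(\bD-\omega)+(\omega-z)^2/(2s)$, we show in turn that
\begin{align}
\tr\log(\bD+\bW-z)&=\Psi(\omega,z)+\op(v),\label{eq:gauss}\\
\tr\log(\bD+\bA-\bP-z)&=\Psi(\omega,z)+\op(v),\label{eq:bern}\\
\#\{j:\hat\lambda_j>x\}&=i+\frac{v}{\pi s}\bigl(x_i(\omega)-x\bigr)+\op(v).\label{eq:count}
\end{align}
Theorem~\ref{thm:cond} follows from Eq.~\eqref{eq:count} with $x=x_i(\omega)\pm r$ for
arbitrary fixed $r>0$.

Now let the labels be random, and let $n_{(1)}\ge\dots\ge n_{(K)}$ be the ordered block
sizes. For $i\in\{i_1,\dots,i_d\}$ put $w=a+\ii b=w_\theta(i/K)$ and
\[
\omega=u+\ii v=\delta m+\sigma(w+\Delta),\qquad
\Xi_i=\frac{\pi s}{v}\Bigl(\sum_{k=1}^Kh\Bigl(\frac{\delta n_k-u}{v}\Bigr)
-K\,\E\Bigl[h\Bigl(\frac{Z-a}{b}\Bigr)\Bigr]\Bigr).
\]
Here $\Delta=(n_{(i)}-m)/\sqrt m-Q_0(i/K)$ for Theorem~\ref{thm:main} and $\Delta=0$ for
Theorem~\ref{thm:ks}. In both cases $b\asymp\theta\asymp K/m$, so $v\asymp K/\sqrt m$
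tends to infinity and is $O(\sqrt K)$. In the setting of Theorem~\ref{thm:main} we show that
\begin{equation}
\label{eq:lim1}
\Delta=\Op(K^{-1/2}),\quad \Pr[\lambda_i=\delta n_{(i)}]\to1,\quad
(\Xi_{i_j})_j\dto\bigl(\sqrt{q(1-q)\log4}\,Z_j+\delta U_j\bigr)_j,
\end{equation}
and in the setting of Theorem~\ref{thm:ks} that
\begin{equation}
\label{eq:lim2}
(\Xi_{i_j})_j\dto\mathrm{MVN}\Bigl(\Bigl(\frac{\theta_0\delta\,\Im\cG''(w_j)}{6b_j}\Bigr)_j,\
\bm{\Gamma}\Bigr).
\end{equation}
Finally, in both settings, with $\gamma_i=(1+\theta)\delta m+\sigma Q_\theta(i/K)$,
\begin{gather}
x_i(\omega)=\gamma_i+\sigma\Delta+\theta\delta\bigl(a^2-b^2/3-1\bigr)+\Xi_i+\op(1),
\label{eq:x}\\
\zeta(\omega)=\gamma_i+\sigma\Delta+\Op(1),\qquad
\zeta'(\omega)=1-\theta-\theta\cG'(w)+\op(1).\label{eq:zeta}
\end{gather}

These estimates imply the theorems as follows. The formula
$\cG(w)=\ii\int_0^\infty e^{\ii tw-t^2/2}\dd t$ shows that $\cG'$ and $\cG''$ are bounded on
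the upper half-plane. Hence $1-\theta-\theta\cG'(w)$ tends to $1$ if $\theta\to0$, and by
\eqref{eq:positive} it has a nonzero limit if $\theta\to\theta_0$. Also
$\E\sum_k(n_k-m)^2\le n$, and Chernoff's bound gives $m/2\le n_k\le2m$ for all $k$ with
probability tending to one. So the hypotheses of Theorem~\ref{thm:cond} hold, with uniform
constants, on sets of labels whose probability is arbitrarily close to one. That theorem
holds along every sequence of such labels, hence uniformly over them, and we get
$\hat\lambda_i=x_i(\omega)+\op(1)$. Theorem~\ref{thm:ks} now follows from \eqref{eq:lim2} and
\eqref{eq:x}. Theorem~\ref{thm:main} follows from \eqref{eq:lim1} and \eqref{eq:x}, because in
that case $\theta\to0$ and $\gamma_i+\sigma\Delta=\delta n_{(i)}+\eta_i$.

It remains to prove Eq.~\eqref{eq:gauss} through Eq.~\eqref{eq:zeta}.

{\bf Proof of Eq.~\eqref{eq:gauss}}
Since $\Im\zeta(\omega)=O(1)$, we have
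\begin{equation}
\label{eq:l2}
s\tr|\bD-\omega|^{-2}=1-\Im\zeta(\omega)/v=1+o(1).
\end{equation}
As $v\to\infty$, the same estimate holds on any disc of fixed radius about $\omega$. On such a
disc $\zeta'=O(1)$ and $\zeta''=O(1/v)$. Since $\zeta(\omega)-z=O(1)$ and
$|\zeta'(\omega)|\ge c$, Rouch\'e's theorem gives a point $\omega_0=\omega+O(1)$ with
$\zeta(\omega_0)=z$. Moreover $\partial_\omega\Psi=(\zeta-z)/s$, so
$\Psi(\omega_0,z)=\Psi(\omega,z)+O(1)$.

We use the random characteristics of \citet{vsw}. Let $(\bW_t)_{t\le1}$ be the matrix Brownian
motion with $\bW_0=0$ and $\bW_1=\bW$, and define
\[
z_0=\omega_0,\qquad \dot z_t=-sg_t,\qquad g_t=\tr\bG_t,\qquad
\bG_t=(\bD+\bW_t-z_t)^{-1},\qquad y_t=\Im z_t.
\]
Note that $sg_0=\omega_0-z$. Let $\bPi_k$ be the coordinate projection onto block $k$. To handle
the unequal variances we also follow the vector $\bm{\xi}_t$ with entries
$\xi_{t,k}=\tr(\bPi_k\bG_t)-g_t/K$. Put $\kappa=p(1-p)-q(1-q)$. Then
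\[
\dd\bW_t\,\bG_t\,\dd\bW_t=(sg_t\mathbf I+\bM_t)\,\dd t,\qquad
\bM_t=\kappa\sum_k\xi_{t,k}\bPi_k+\bS\circ\bG_t,
\]
where the entrywise product $\bS\circ\bG_t=q(1-q)\bG_t+\kappa\sum_k\bPi_k\bG_t\bPi_k$ has norm at
most $1/y_t$. With $L_t=\tr\log(\bD+\bW_t-z_t)$, It\^o's formula gives
\begin{align}
\dd\bG_t&=-\bG_t\,\dd\bW_t\,\bG_t+\bG_t\bM_t\bG_t\,\dd t,\label{eq:dG}\\
\dd L_t&=\tr(\bG_t\,\dd\bW_t)+\tfrac s2g_t^2\,\dd t-\tfrac12\tr(\bG_t\bM_t)\,\dd t.\label{eq:dL}
\end{align}
Initially $\tr(\bPi_k\bG_0)=(\delta n_k-\omega_0)^{-1}-(n_k-1)/\omega_0$. Boundedness of $\theta$
means that $n=O(m^2)$. Hence, by \eqref{eq:l2},
\[
\|\bm{\xi}_0\|^2\le2\sum_k|\delta n_k-\omega_0|^{-2}+2|\omega_0|^{-2}\sum_k(n_k-m)^2=O(1).
\]

Let $T$ be the first time at which $t=1$, $y_t=\epsilon/2$, $\|\bm{\xi}_t\|=v^{1/4}$ or
$|g_t-g_0|=v^{1/4}$. For $t\le T$ we have $-\dot y_t=s\Im g_t=v+O(v^{1/4})$, and so
\begin{equation}
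\label{eq:int}
y_t=(1-t)v+O(v^{1/4}),\qquad \int_0^t\frac{\dd r}{y_r}\le\frac{C\log v}{v},\qquad
\int_0^t\frac{v\,\dd r}{y_r^{j+1}}\le\frac{C}{y_t^{j}}\quad(j=1,2).
\end{equation}
The identity $\|\bG_t\bPi_k\|_F^2=\Im\tr(\bPi_k\bG_t)/y_t$ and the assumption $v=O(\sqrt K)$ give
\[
\|\bG_t\|_F^2\le\frac{Cv}{y_t},\qquad
\Bigl(\sum_k\|\bG_t\bPi_k\|_F^4\Bigr)^{1/2}
\le\frac{\|\bm{\xi}_t\|+K^{-1/2}\Im g_t}{y_t}\le\frac{Cv^{1/4}}{y_t}.
\]
We insert these bounds in \eqref{eq:dG}. Since
$|\tr(\bPi_k\bG_t\bM_t\bG_t)|\le\|\bM_t\|\,\|\bG_t\bPi_k\|_F^2$ and $\|\bM_t\|\le Cv^{1/4}$, the
drift of $\bm{\xi}_t$ has norm at most $Cv^{1/2}/y_t$. The drift of $g_t$ has modulus at most
\[
|\kappa|\sum_k|\xi_{t,k}|\,\|\bG_t\bPi_k\|_F^2+\|\bS\circ\bG_t\|\,\|\bG_t\|_F^2
\le\frac{Cv^{1/2}}{y_t}+\frac{Cv}{y_t^2}.
\]
The quadratic variations of $g_t$ and $\bm{\xi}_t$ grow at a total rate of at most
$\|\bG_t^2\|_F^2+\sum_k\|\bG_t\bPi_k\bG_t\|_F^2\le Cv/y_t^3$. By \eqref{eq:int} and Doob's inequality,
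\[
\sup_{t\le T}\bigl(\|\bm{\xi}_t\|+|g_t-g_0|\bigr)=\Op(1),\qquad
\sup_{t\le T\wedge(1-v^{-1/2})}|g_t-g_0|=\op(1),
\]
where the second bound uses $y_t\ge v^{1/2}/2$. Thus $\int_0^T|g_t-g_0|\,\dd t=\op(1)$ and
$z_T=(1-T)\omega_0+Tz+\op(1)$. In particular $y_T\ge\epsilon-\op(1)$. We conclude that $T=1$ with
probability tending to one, and that on this event
\[
z-z_1=s\int_0^1(g_t-g_0)\,\dd t=\op(1).
\]

In \eqref{eq:dL} the martingale has quadratic variation $O(\log v)$. Since $\sum_k\xi_{t,k}=0$, we
also have $|\tr(\bG_t\bM_t)|\le\|\bm{\xi}_t\|^2+\|\bG_t\|_F^2$, which integrates to $O(v^{1/2})$.
Therefore $L_1=L_0+\frac s2\int_0^1g_t^2\,\dd t+\op(v)$. Between $z_1$ and $z$ the second derivative
of $\tr\log(\bD+\bW-\cdot\,)$ is $O(\|\bG_1\|_F^2)=O(v)$. Taylor's formula now gives
\begin{align*}
\tr\log(\bD+\bW-z)&=L_1-g_1(z-z_1)+\op(v)\\
&=L_0+\frac s2g_0^2+\frac s2\int_0^1(g_t-g_0)^2\,\dd t+(g_0-g_1)(z-z_1)+\op(v).
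\end{align*}
The first two terms add up to $\Psi(\omega_0,z)$ and the next two are $\Op(1)$. This proves
Eq.~\eqref{eq:gauss}.

{\bf Proof of Eq.~\eqref{eq:bern}}
We interpolate between the two matrices and expand in cumulants, as in \citet{lp}. For
$t\in[0,1]$ let $\bE=\sqrt t\,(\bA-\bP)+\sqrt{1-t}\,\bW$ and $\bG=(\bD+\bE-z)^{-1}$. We first show
that, uniformly in $t$,
\begin{equation}
\label{eq:entry}
\Pr\Bigl[\max_{j,l}|G_{jl}|\le C/m\Bigr]\ge1-O(n^{-10}).
\end{equation}
We need the following bound, which is due to \citet[Corollary~3.12]{bvh} for symmetrically
distributed entries and to \citet[Remark~4.12]{lvhy} in general.

\begin{theorem}
\label{thm:norm}
Let $\mathbf X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are
independent, centered and bounded by $B$. For each $\rho\in(0,\frac12]$ there is a constant
$c_\rho>0$ such that, for all $r\ge0$,
\[
\Pr\Bigl[\|\mathbf X\|\ge2(1+\rho)\max_j\Bigl(\sum_l\E X_{jl}^2\Bigr)^{1/2}+r\Bigr]
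\le n\,e^{-c_\rho r^2/B^2}.
\]
\end{theorem}

The row sums of the variances of $\bE$ are $(1+o(1))ns=(1+o(1))\theta(\delta m)^2$. Truncating the
entries of $\bW$ at $\log n$ and taking $r=n^{1/4}$, we get
$\|\bE\|\le(2(1+\rho)\sqrt\theta+o(1))\delta m$ with probability $1-O(n^{-10})$. On the other hand,
\eqref{eq:l2} gives $\sum_k|\delta n_k-\omega|^{-1}=O(\sqrt K)=o(m)$, whence
\[
x=\zeta(\omega)+O(1)=\omega+s(n-K)/\omega+o(m)=(1+\theta+o(1))\delta m .
\]
As $\limsup\theta<1$, a small choice of $\rho$ yields $\|\bE\|\le x-cm$. On this event
$\bR=(\bE-z)^{-1}$ has norm at most $C/m$. So does $\bR^{(j)}$, the resolvent of $\bE$ with row and
column $j$ removed, which we pad with zeros.

Let $\bV$ be the $n\times K$ matrix of normalized block indicators, so that
$\bD=\bV\operatorname{diag}(\delta n_k)\bV^\top$. Let $\bm{f}_j$ be column $j$ of $\bE$ with entry $j$
set to zero. The Schur complement formula gives $\bR\bm{e}_j=R_{jj}(\bm{e}_j-\bR^{(j)}\bm{f}_j)$, and
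$\bm{f}_j$ is independent of $\bR^{(j)}$. By \citet{hkz}, if a random vector $\bm{f}$ satisfies
$\E e^{\bm{y}^\top\bm{f}}\le e^{\|\bm{y}\|^2/2}$ for all $\bm{y}$ and $\mathbf B$ is a real matrix with
$K$ rows, then $\|\mathbf B\bm{f}\|^2\le\|\mathbf B\|^2(2K+3r)$ with probability at least $1-e^{-r}$.
We apply this to the real and imaginary parts of $\bV^\top\bR^{(j)}$, with $r=11\log n$. Since
$K=O(m)$, with probability $1-O(n^{-10})$ we have for all $j$
\[
\|\bD\bR\bm{e}_j\|^2\le Cm^2|R_{jj}|^2\bigl(\|\bV^\top\bm{e}_j\|^2+\|\bV^\top\bR^{(j)}\bm{f}_j\|^2\bigr)
\le C\Bigl(\frac1m+\frac{K+\log n}{m^2}\Bigr)\le\frac Cm .
\]
Now \eqref{eq:entry} follows from $\bG=\bR-\bR\bD\bR+\bR\bD\bG\bD\bR$ and $\|\bG\|\le1/\epsilon$.

Let $L=\tr\log(\bD+\bE-z)$ and $F=\exp(-|L-\Psi(\omega,z)|^2/v^2)$. By Eq.~\eqref{eq:gauss},
$\E F\to1$ at $t=0$, and we must show the same at $t=1$. Write $\partial_{jl}$ for the derivative in
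$E_{jl}=E_{lj}$. For $j<l$,
\begin{equation}
\label{eq:deriv}
\partial_{jl}L=2G_{jl},\qquad \partial_{jl}^2L=-2(G_{jl}^2+G_{jj}G_{ll}),\qquad
\partial_{jl}^3L=4G_{jl}^3+12G_{jj}G_{jl}G_{ll}.
\end{equation}
In general $\partial_{jl}^rL$ is a homogeneous polynomial of degree $r$ in $G_{jj},G_{jl},G_{ll}$. On
the event in \eqref{eq:entry} we therefore have $|\partial_{jl}^rF|\le C/(vm^r)$ for $1\le r\le4$. By
the resolvent identity this remains true if $E_{jl}$ is changed by at most $2$. Off this event we use
$|\partial_{jl}^rF|\le C/v$, which contributes $O(n^{-8}/v)$ to the sums below.

For a centered variable $X$ with $|X|\le1$, Taylor's formula gives
\[
\E[Xf(X)]=\E[X^2]\,\E f'(X)+\tfrac12\E[X^3]\,\E f''(X)+O\bigl(\sup\nolimits_{[-1,1]}|f'''|\bigr).
\]
We differentiate $\E F$ in $t$, apply this formula to the entries of $\bA-\bP$, and integrate by parts
in the entries of $\bW$. The second-order terms cancel for $j<l$, and each diagonal entry contributes
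$O(1/(vm^2))$. Hence
\[
\frac{\dd}{\dd t}\E F=\frac{\sqrt t}{4}\,\E\sum_{j<l}N_{jl}\,\partial_{jl}^3F
+O\Bigl(\frac{n}{vm^2}+\frac{n^2}{vm^4}+\frac{1}{vn^8}\Bigr),\qquad N_{jl}=\E(a_{jl}-p_{jl})^3 .
\]
By \eqref{eq:deriv}, $\partial_{jl}^3F$ is a linear combination of $G_{jl}^3$ and $G_{jl}(G_{jj}G_{ll})$,
with some factors conjugated. The coefficients are $O(1/v)$ and do not depend on $(j,l)$. Like $\bS$, the
matrix $\mathbf N=(N_{jl})$ takes one value within blocks and one between blocks, so
$\|\mathbf N\circ\bG\|\le C$. On the event in \eqref{eq:entry}, therefore,
\[
\sum_{j,l}|G_{jl}|^3\le\frac Cm\sum_j\frac{\Im G_{jj}}{\epsilon}\le\frac{Cn}{m^2},\qquad
\Bigl|\sum_{j,l}G_{jj}N_{jl}G_{jl}G_{ll}\Bigr|\le\|\mathbf N\circ\bG\|\sum_j|G_{jj}|^2\le\frac{Cn}{m^2}.
\]
The same bounds hold with conjugates. They also hold for sums over $j<l$, since the summands are
symmetric and the diagonal contributes $O(n/m^3)$. As $n=O(m^2)$, we obtain
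$\frac{\dd}{\dd t}\E F=O(1/v)$, and Eq.~\eqref{eq:bern} follows.

{\bf Proof of Eq.~\eqref{eq:count}}
There is an absolute constant $C_0$ such that, for all real $r$,
\[
\Bigl|1_{\{r>0\}}-1-\frac1\pi\Im\bigl(2\log(r-\ii\epsilon)-\log(r-2\ii\epsilon)\bigr)\Bigr|
\le C_0\Re\bigl(\log(r-2\ii\epsilon)-\log(r-\ii\epsilon)\bigr).
\]
Indeed, the left side is $O(\min(1,|\epsilon/r|^3))$, while the real part on the right is of order
$\epsilon^2/(r^2+\epsilon^2)$. We sum this inequality over the eigenvalues $r$ of $\bD+\bA-\bP-x$ and
apply Eq.~\eqref{eq:bern} at $x+\ii\epsilon$ and $x+2\ii\epsilon$. Note that
$\Psi(\omega,x+\ii\epsilon)=\Psi(\omega,x)-\ii\epsilon(\omega-x)/s+O(1)$, and that $\bD+\bA-\bP$ differs
from $\bA$ by a matrix of rank one. We get
\[
\Bigl|\#\{j:\hat\lambda_j>x\}-n-\frac1\pi\Im\Psi(\omega,x)\Bigr|\le\frac{C_0\epsilon v}{s}+\op(v).
\]
Since $\epsilon$ is arbitrary, the left side is $\op(v)$. Finally,
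\[
n+\frac1\pi\Im\Psi(\omega,x)=\tr h\Bigl(\frac{\bD-u}{v}\Bigr)+\frac{v(u-x)}{\pi s}
=i+\frac{v}{\pi s}\bigl(x_i(\omega)-x\bigr),
\]
which proves Eq.~\eqref{eq:count}.

{\bf Proof of Eq.~\eqref{eq:lim1}}
We will condition on the values of the order statistics $n_{(i_j)}$ and on the numbers of blocks that
exceed them. The following lemma makes this possible. Its proof uses the Fourier method for conditioned
sums; see \citet{holst}. From now on $Y\sim\mathrm{Poisson}(m)$.

\begin{lemma}
\label{lem:clt}
Let $K,m\to\infty$ and fix $d\ge0$. For $j\le d$, let $\ell_j$ and $c_j$ be integers such that the
numbers $(\ell_j-m)/\sqrt m$ have distinct finite limits and $(c_j-K\Pr[Y>\ell_j])/\sqrt K\to\nu_j$. Put
\[
\mathcal E=\bigl\{\#\{k:n_k>\ell_j\}=c_j\text{ for all }j\bigr\},\qquad
\bm{J}(y)=\Bigl(1_{\{y>\ell_1\}},\dots,1_{\{y>\ell_d\}},\frac{y-m}{\sqrt m}\Bigr).
\]
Let $\varphi=\varphi_n\colon\mathbb Z\to\mathbb R$ have bounded total variation, with $\sup|\varphi|\to0$.
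Suppose that the covariance matrix of $(\sqrt K\varphi(Y),\bm{J}(Y))$ converges to that of a centered normal
vector $(X_0,\dots,X_{d+1})$. Then $K^{d/2}\Pr[\mathcal E]\to f(\bm{\nu})$, where $f$ is the density of
$(X_1,\dots,X_d)$ given $X_{d+1}=0$. Moreover, given $\mathcal E$, the sum
$\sum_k\varphi(n_k)-K\E\varphi(Y)$ converges to the law of $X_0$ given $(X_1,\dots,X_{d+1})=(\bm{\nu},0)$.
\end{lemma}

\begin{proof}
The block sizes have the law of independent copies $Y_1,\dots,Y_K$ of $Y$ conditioned on $\sum_kY_k=n$. Let
a circle denote centering, fix $t\in\mathbb R$, and put
$\chi(\bm{\beta})=\E\exp(\ii t\varphi^\circ(Y)+\ii\bm{\beta}^\top\bm{J}^\circ(Y))$. Let $\bm{\nu}_n$ be the
vector of the numbers $(c_j-K\Pr[Y>\ell_j])/\sqrt K$, and let
$\mathcal B=[-\pi,\pi]^d\times[-\pi\sqrt m,\pi\sqrt m]$. Reading $\mathcal E$ as an event for the $Y_k$, we
have by Fourier inversion
\[
K^{d/2}\sqrt n\;\E\Bigl[e^{\ii t\sum_k\varphi^\circ(Y_k)};\ \mathcal E,\ \sum_kY_k=n\Bigr]
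=\frac{1}{(2\pi)^{d+1}}\int_{\sqrt K\mathcal B}\chi(\bm{\beta}/\sqrt K)^K
e^{-\ii\bm{\beta}^\top(\bm{\nu}_n,0)}\,\dd\bm{\beta}.
\]
By the Lindeberg--Feller theorem, $\chi(\bm{\beta}/\sqrt K)^K$ converges to the characteristic function of
$(X_0,\dots,X_{d+1})$ at $(t,\bm{\beta})$. We justify passing to the limit by bounding $\chi$ on three parts
of $\mathcal B$.

First, $\bm{J}(Y)$ has bounded third moments and a nonsingular limiting covariance, and
$\mathrm{Var}\,\varphi(Y)=O(1/K)$. So for some $\beta_*>0$,
\[
|\chi(\bm{\beta})|\le1-c\|\bm{\beta}\|^2+C\|\bm{\beta}\|K^{-1/2}+CK^{-1}\qquad\text{if }\|\bm{\beta}\|\le\beta_*,
\]
and dominated convergence applies on this part. Second, the sequence
$\Pr[Y=y]\exp(\ii t\varphi(y)+\ii\sum_{j\le d}\beta_j1_{\{y>\ell_j\}})$ has total variation $O(m^{-1/2})$.
Summation by parts gives $|\chi(\bm{\beta})|\le C_1/|\beta_{d+1}|$ on $\mathcal B$, so the part where
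$|\beta_{d+1}|\ge2C_1$ contributes $O(K^{(d+1)/2}2^{-K})$. Third, the remaining part is bounded and avoids a
neighborhood of the origin. There $|\chi|$ converges uniformly to the modulus of the characteristic function of
$(1_{\{Z>r_1\}},\dots,1_{\{Z>r_d\}},Z)$ for distinct $r_j$, which is at most $1-c$. Its contribution is also
exponentially small in $K$.

The right side of the inversion formula thus converges to the density of $(X_1,\dots,X_{d+1})$ at
$(\bm{\nu},0)$ times the conditional characteristic function of $X_0$. It remains to divide by
$\sqrt n\,\Pr[\sum_kY_k=n]\to(2\pi)^{-1/2}$.
\end{proof}

By passing to subsequences, the centered sum in Lemma~\ref{lem:clt} is $\Op(1)$ given $\mathcal E$ whenever
$K\,\mathrm{Var}\,\varphi(Y)=O(1)$, and it is $\op(1)$ if $K\,\mathrm{Var}\,\varphi(Y)\to0$.

We also use Esseen's expansion for lattice laws \citep[Section~XVI.4]{feller}: for $U$ independent of $Y$,
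uniformly in $r$,
\begin{equation}
\label{eq:esseen}
\Pr[Y+U>m+r\sqrt m]=\bar\Phi(r)+\frac{\phi''(r)}{6\sqrt m}+o(m^{-1/2}).
\end{equation}
(For noninteger $m$, split off an independent $\mathrm{Poisson}(m-\lfloor m\rfloor)$ summand, condition on it
and expand.) For deterministic $\Delta$, replacing $Y$ by $Y+U$ changes $\E h((\delta Y-u)/v)$ by
$O(m^{-1/2}/v)$. This follows from Taylor's formula, since $\E U=0$ and $\max_y\Pr[Y=y]=O(m^{-1/2})$. As $h$ is
the distribution function of a standard Cauchy variable $\mathcal C$, \eqref{eq:esseen} gives
\begin{equation}
\label{eq:mean}
\E h\Bigl(\frac{\delta Y-u}{v}\Bigr)=\E\bar\Phi(a+\Delta+b\mathcal C)
+\frac{\E\phi''(a+\Delta+b\mathcal C)}{6\sqrt m}+o(m^{-1/2}).
\end{equation}

We now work in the setting of Theorem~\ref{thm:main} and describe the conditioning. Put $a_j^0=Q_0(i_j/K)$ and
$M_j=K\phi(a_j^0)/\sqrt m$. The two assumptions on $K$ say that $M_j\to\infty$ and $M_j=o(\sqrt K)$. Fix a large
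$R$, and call a pair of integer vectors $(\bm{\ell},\bm{c})$ admissible if
\[
\bigl|i_j-K\Pr[Y>\ell_j]\bigr|\le R\sqrt K,\qquad \frac1R\le\frac{i_j-c_j}{M_j}\le1-\frac1R
\qquad(j\le d).
\]
The estimates below hold along every admissible sequence, and hence uniformly. By the Berry--Esseen and local
limit theorems, $(\ell_j-m)/\sqrt m=a_j^0+O(K^{-1/2})$ and $K\Pr[Y=\ell_j]\sim M_j$. Apply Lemma~\ref{lem:clt}
with $\varphi(y)=1_{\{y=\ell_j\}}/M_j$. Given $\mathcal E$, the number $B_j$ of blocks of size $\ell_j$ is then
$(1+\op(1))M_j$. Consequently the event
\[
\mathcal E'=\mathcal E\cap\{n_{(i_j-1)}=n_{(i_j)}=\ell_j\text{ for all }j\}
\]
satisfies $\Pr[\mathcal E'\mid\mathcal E]\to1$. On $\mathcal E'$ each $\Delta$ is deterministic and
$O(K^{-1/2})$. Also $\lambda_{i_j}=\delta\ell_j$ there, because $\bP=\bD+q\bm{1}\bm{1}^\top$ implies
$\delta n_{(i)}\le\lambda_i\le\delta n_{(i-1)}$.

The events $\mathcal E'$ for different pairs are disjoint. Since $i_j-c_j=o(\sqrt K)$, Lemma~\ref{lem:clt} gives
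\[
\Pr[\mathcal E']=K^{-d/2}\bigl(f(\tilde{\bm{\nu}})+o(1)\bigr),\qquad
\tilde\nu_j=\frac{i_j-K\Pr[Y>\ell_j]}{\sqrt K}.
\]
As $\ell_j$ varies, $\tilde\nu_j$ runs through a grid in $[-R,R]$ of mesh $(1+o(1))M_j/\sqrt K\to0$. The total
probability of the events $\mathcal E'$ thus tends to $(1-2/R)^d\int_{[-R,R]^d}f$, which is close to one for large
$R$. This proves the first two claims in Eq.~\eqref{eq:lim1}. Since $\tilde{\bm{\nu}}$ does not depend on $\bm{c}$,
it also shows that the random ratios $(i_j-\#\{k:n_k>n_{(i_j)}\})/M_j$ converge to independent uniform variables on
$[0,1]$.

It remains to study $\Xi_{i_j}$ given $\mathcal E$. We drop the index $j$, so that
$\Delta=(\ell-m)/\sqrt m-a^0$, and put
\[
\psi(y)=h\Bigl(\frac{\delta y-u}{v}\Bigr)-1_{\{y>\ell\}}-\tfrac12\,1_{\{y=\ell\}}.
\]
We have $\Pr[Y>\ell]+\frac12\Pr[Y=\ell]=\Pr[Y+U>\ell]$. Subtract \eqref{eq:esseen} at $r=a^0+\Delta$ from
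\eqref{eq:mean}. By \eqref{eq:small} and bounded convergence the terms in $\phi''$ cancel up to $o(m^{-1/2})$, so
\[
\E\psi(Y)=\E\bigl[\bar\Phi(a+\Delta+b\mathcal C)-\bar\Phi(a^0+\Delta)\bigr]+o(m^{-1/2}).
\]
The derivative of the expectation on the right with respect to $\Delta$ is at most
$C\,\E\min(1,b^2+b|\mathcal C|)=O(\theta\log(1/\theta))$ in modulus. Since
$\Delta=O(K^{-1/2})=O((\theta m)^{-1/2})$ and $\theta\to0$, we may set $\Delta=0$ at a cost of $o(m^{-1/2})$. Hence
$K\E\psi(Y)=K\E h((Z-a)/b)-i+o(v)$. Also $\pi sM/v\to\delta$ by \eqref{eq:small}. On $\mathcal E'$ we therefore have
\begin{equation}
\label{eq:split}
\Xi_i=\sum_k\varphi(n_k)-K\E\varphi(Y)+\delta\Bigl(\frac12-\frac{i-c}{M}\Bigr)+\op(1),\qquad
\varphi=\frac{\pi s}{v}\,\psi .
\end{equation}

By \eqref{eq:small}, $u-\delta\ell=\sigma(a-a^0)=o(v)$. Thus $\psi(y)=h(r+o(1))-1_{\{r>0\}}$ at
$r=\delta(y-\ell)/v\ne0$, and $|\psi(y)|\le C\min(1,1/|r|)$. Moreover $K\Pr[Y=y]\le CM$ for all $y$, and
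$K\Pr[Y=y]\sim M$ for bounded $r$ because $v=o(\sqrt m)$. A Riemann sum of mesh $\delta/v$, together with
\eqref{eq:log4}, gives
\[
K\E\varphi(Y)^2\sim\Bigl(\frac{\pi s}{v}\Bigr)^2\,\frac{Mv}{\delta}\,\frac{\log4}{\pi}
\longrightarrow q(1-q)\log4 .
\]
The same bounds show that all but $O(\sqrt\theta)$ of this second moment comes from the event
$\{|Y-\ell|\le\sqrt{bm}\}$. These events have vanishing probability and are disjoint for different $j$. By the
Cauchy--Schwarz inequality, the variables $\sqrt K\varphi_j(Y)$ therefore have vanishing means, and vanishing
covariances with one another and with $\bm{J}(Y)$.

Now apply Lemma~\ref{lem:clt} to linear combinations of the $\varphi_j$. Given $\mathcal E$, the $d$ centered sums in
\eqref{eq:split} converge to independent $\mathcal N(0,q(1-q)\log4)$ variables, whatever the admissible pair
$(\bm{\ell},\bm{c})$. They are thus asymptotically independent of the uniform ratios $(i_j-c_j)/M_j$. Letting
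$R\to\infty$ completes the proof of Eq.~\eqref{eq:lim1}.

{\bf Proof of Eq.~\eqref{eq:lim2}}
Here $\Delta=0$ and we take $\varphi(y)=\frac{\pi s}{v}h((\delta y-u)/v)$. Convolution with the Cauchy kernel gives
$\E\phi''(a+b\mathcal C)=\frac1\pi\Im\cG''(w)$, and $Ks/(v\sqrt m)=\theta\delta/b$. So \eqref{eq:mean} yields
\[
\Xi_i=\sum_k\varphi(n_k)-K\E\varphi(Y)+\frac{\theta\delta\,\Im\cG''(w)}{6b}+o(1).
\]
Up to an additive constant, $\sqrt K\varphi(Y)$ equals $\sqrt{s\theta}\,b^{-1}\arctan((\tilde Y-a)/b)$, where
$\tilde Y=(Y-m)/\sqrt m$. Hence the covariance matrix of
$(\sqrt K\varphi_1(Y),\dots,\sqrt K\varphi_d(Y),\tilde Y)$ converges to that of
$\bigl(\sqrt{\theta_0q(1-q)}\,(\Theta_1,\dots,\Theta_d),Z\bigr)$. We apply Lemma~\ref{lem:clt}, with no levels
$\ell_j$, to linear combinations of the $\varphi_j$. Conditioning the limiting normal vector on its last coordinate
leaves the covariance $\bm{\Gamma}$, and Eq.~\eqref{eq:lim2} follows.

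{\bf Proof of Eq.~\eqref{eq:x} and Eq.~\eqref{eq:zeta}}
In the setting of Theorem~\ref{thm:main} we condition on an admissible event as above. In both settings we may then
assume that $\Delta$ is deterministic, with $\Delta=o(1)$ and $\theta\sigma\Delta=o(1)$.

We have $\pi h(-u/v)=\arctan(v/u)$ and $s(n-K)=\theta(\delta m)^2(1-1/m)$. The $n-K$ zero eigenvalues of $\bD$
therefore contribute to $x_i(\omega)$ the amount
\[
\frac{s(n-K)}{v}\arctan\frac vu=\theta\delta m-\theta\sigma a+\theta\delta\bigl(a^2-b^2/3-1\bigr)+o(1).
\]
By the second equation in \eqref{eq:w}, the remaining terms of $x_i(\omega)$ add up to
$u+\Xi_i-\theta\sigma\Re\cG(w)$. Since $u=\delta m+\sigma(a+\Delta)$ and
$Q_\theta(i/K)=(1-\theta)a-\theta\Re\cG(w)$, this proves Eq.~\eqref{eq:x}.

For $r=1,2$ let $\varphi(y)=v^{r-1}(\delta y-\omega)^{-r}$. Its supremum and its total variation are $O(1/v)$, and
$K\E|\varphi(Y)|^2=O(K/(v\sqrt m))=O(1)$. Lemma~\ref{lem:clt}, applied to the real and imaginary parts, gives
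$\sum_k\varphi(n_k)=K\E\varphi(Y)+\Op(1)$. By the Berry--Esseen theorem, replacing $Y$ by $m+\sqrt m\,Z$ changes
$K\E\varphi(Y)$ by $O(K/(v\sqrt m))=O(1)$. As $\cG'$ and $\cG''$ are bounded, we obtain
\[
s\sum_k\frac{1}{\delta n_k-\omega}=\theta\sigma\cG(w)+\Op(1),\qquad
s\sum_k\frac{1}{(\delta n_k-\omega)^2}=\theta\cG'(w)+\op(1).
\]
For the zero eigenvalues, $s(n-K)/\omega=\theta\delta m-\theta\sigma w+O(1)$ and $s(n-K)/\omega^2=\theta+o(1)$.
Substituting these four estimates in $\zeta(\omega)$ and $\zeta'(\omega)$ gives Eq.~\eqref{eq:zeta}. The proofs of
Theorems~\ref{thm:main}, \ref{thm:ks} and \ref{thm:cond} are complete. \qed

\end{document}
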